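# A Deterministic Policy Gradient Theorem for Smooth Systems with Discrete Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that plays the action with the largest logit has no action probabilities to differentiate, and the pathwise derivative of its return is zero. Its gradient is therefore usually replaced by that of a stochastic or relaxed surrogate. We show that the true gradient can be estimated directly. Consider a finite-horizon problem with smooth dynamics, reward and logits, trainable output biases, and a known, smooth, compactly supported initial density. We give a closed-form estimator that is unbiased and has finite variance at almost every parameter. It uses one rollout of the deterministic policy, together with first and second derivatives along that rollout. The surfaces on which the actions switch may outnumber the state dimension and may meet in any way. If only three derivatives are bounded and each surface is individually nondegenerate, $n$ rollouts give error $O(\sqrt{\log n/n})$ at a randomly drawn parameter. On the same class, in dimension $d\ge 25$, every method that sees only first derivatives along randomly started episodes has worst-case error at least of order $n^{-2/5-5/d}$.

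## 1 Introduction

Gradient methods for policy search come in two kinds. Score function methods (Williams 1992) accept any action space but need a stochastic policy. Pathwise methods (Silver et al. 2014; Heess et al. 2015) accept deterministic policies but need continuous actions. Neither covers a deterministic policy with finitely many actions, although this is often the policy that is deployed.

Levy and Ermon (2018) set out to optimize such policies using derivatives of the dynamics. They randomize the policy, average the next state over the actions, combine the two kinds of estimator on this relaxed problem, and anneal the randomness. Every gradient computed along the way belongs to a surrogate. This leaves open whether the gradient of the deterministic policy's own return can be estimated, without bias, from its own rollouts.

There is reason to doubt it. The gradient comes entirely from the initial states at which the action sequence changes. These states form surfaces of probability zero, and a rollout does not reveal the return on the other side of a surface. Moreover, a long episode creates many surfaces in a space of fixed dimension, and they can cross, touch or coincide.

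We show that such an estimator nevertheless exists. As the parameter changes, we move the initial state so that it keeps its action sequence. The estimator is the pathwise derivative along this motion, plus a score term for the change in density that the motion causes. We choose the motion by weighted least squares, and the main work is to show that its divergence is square integrable however the surfaces meet. We prove three results.

- **A gradient theorem.** For smooth finite-horizon problems with output biases and a known smooth, compactly supported initial density, our single-rollout estimator is unbiased and has finite variance at almost every parameter (Theorem 2).
- **A uniform rate.** With three bounded derivatives and individually nondegenerate surfaces, it has an inverse-square tail at a random parameter. This gives the rate $\sqrt{\log n/n}$ in every dimension (Theorem 3). The tail exponent is optimal (Proposition 5).
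- **A need for second derivatives.** Under a mild integrability condition, no single-episode estimator built from Jacobians is unbiased for all smooth systems. For $d>50$, every method that uses only Jacobians along randomly started episodes converges polynomially more slowly in the worst case, whatever actions it explores (Theorem 4).

## 2 Related Work

The closest work in reinforcement learning is the relaxed policy gradient of Levy and Ermon (2018) and its continuous-time predecessor (Munos 2006). Alvo, Russo and Kanoria (2026) combine pathwise and score terms for hybrid action spaces. In all three, the discrete action is random. Suh et al. (2022) analyze the bias that discontinuities cause in pathwise estimators.

Turning a boundary integral into a volume integral is a classical device, and we claim no novelty for it. It underlies the derivative formulas of Uryasev (1995), Malliavin weights (Fournié et al. 1999), and the generalized likelihood ratio method (Peng et al. 2018). Parmas and Sugiyama (2021) describe score function and pathwise estimators as special choices of a probability flow. The explicit volume formulas in this literature solve one linear equation per discontinuity, typically through an invertible Jacobian. This calls for at least as many random inputs as discontinuities, which fails for a deterministic system run over a long horizon.

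A second approach samples the discontinuities themselves. Lee, Yu and Yang (2018) do this for affine branch conditions, evaluating the model on both sides of a boundary. The closest construction to ours is warped-area sampling in rendering (Bangaru, Li and Durand 2020), which blends boundary velocities into an interior field using auxiliary samples. We know of no earlier estimator that uses a single execution and has a finite-variance guarantee for arbitrarily intersecting curved boundaries.

Our weights are modeled on the Hessian of the logarithmic barrier (Nesterov and Nemirovskii 1994). Lemma 8 adapts two ideas from quantitative forms of Sard's theorem: piecewise polynomial approximation (Yomdin 1983) and the study of asymptotic critical values (Kurdyka, Orro and Simon 2000). The rate lower bound uses the standard reduction to testing signs (Tsybakov 2009).

## 3 Background

**Notations and definitions.** There are $K\ge2$ actions and $T$ steps. The initial state $x_0=x\in\mathbf R^d$ has a density $p$, supported in a closed ball $\mathcal X$. The system evolves by
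$$
a_t=\arg\max_a\, g_t(x_t,\theta)_a,\qquad x_{t+1}=f_t(x_t,a_t),
$$
with any rule for ties. The objective is $J(\theta)=\mathbf E\, r(x_0,\dots,x_T)$. Stationary dynamics and policies are a special case.

*Smooth* means $C^\infty$. The policy has *output biases* if $\theta=(\theta',b)$ with $b\in\mathbf R^K$ and $g_t(x,\theta)=\tilde g_t(x,\theta')+b$. The symbols $\nabla$, $D^2$ and $\operatorname{div}$ refer to the initial state $x$ unless a subscript says otherwise.

**Score function estimator and pathwise derivative.** The first differentiates the probability of the sampled actions, which here is zero or one. The second differentiates the return with the random input held fixed. Away from ties, a small change of $\theta$ changes no action, so this derivative vanishes even when $\nabla_\theta J\neq0$.

## 4 Decomposing the Policy Optimization Problem

### 4.1 Branches and margins

Call an action sequence $w=(a_0,\dots,a_{T-1})$ a *branch*. Forcing these actions from any $x$ defines states $x_t^w(x)$, a return $R^w$, and $M=T(K-1)$ *margins*
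$$
m^w_{t,a}(x,\theta)=g_t(x_t^w(x),\theta)_{a_t}-g_t(x_t^w(x),\theta)_a,\qquad a\ne a_t .
$$
We list them as $m_1^w,\dots,m_M^w$. The policy follows $w$ on the *cell*
$$
\Omega_w(\theta)=\{x: m_i^w(x,\theta)>0\text{ for all }i\}.
$$
The cells are disjoint, and every point outside them is a zero of some margin. When these zero sets are null,
$$
J(\theta)=\sum_w\int_{\Omega_w(\theta)}R^w\,p\,dx. \tag{1}
$$
Theorems 2 and 3 use only this structure. They allow $R^w$ to depend on $\theta$ as well.

### 4.2 Regular parameters

A parameter $\theta$ is *regular* if every margin has nonzero $x$-gradient at each of its zeros within distance $1$ of $\mathcal X$.

**Proposition 1 (Regularity is generic).** *If the dynamics and logits are smooth, the regular parameters form an open set. If the policy also has output biases, this set has full Lebesgue measure.*

*Proof.* Openness follows from compactness. For fixed $\theta'$, each margin has the form $\tilde m(x)+b_a-b_{a'}$ with $a\neq a'$. By Sard's theorem the critical values of $\tilde m$ form a null set, so almost every $b$ makes zero a regular value. There are finitely many margins, and Fubini's theorem finishes the proof. ∎

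Regularity concerns one surface at a time, and intersections need not be generic. For example, let $f((s,y),a)=(s,y+s^2)$ and let the policy test whether $y>\theta$. The first two switching surfaces are tangent for every $\theta$.

Even an ordinary corner requires care. Take $m_1=x^{(1)}-\theta$ and $m_2=x^{(2)}$ in the plane, whose zero sets have normal velocities $(1,0)$ and $(0,0)$. Suppose we blend these velocities with a weight that depends on $m_1/m_2$. The divergence is then nonzero and homogeneous of degree $-1$ around the corner, so its square is not integrable.

## 5 Barrier Policy Gradient

### 5.1 Estimator

We define the estimator one coordinate of $\theta$ at a time, and write $\partial_\theta$ for that partial derivative. Let $m_1,\dots,m_M>0$ and $R$ belong to the branch that the rollout followed. If the initial state moves with velocity $v$, then $\log m_i$ changes at the rate
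$$
e_i(v)=\frac{\partial_\theta m_i+v\cdot\nabla m_i}{m_i}.
$$
When $M>d$, these rates cannot in general all be made zero. We choose
$$
V=\arg\min_v\ \sum_i e_i(v)^2+\frac{|v|^2}{\mu},
\qquad \mu=\Big(\sum_i m_i^{-2}\Big)^{-1/2}. \tag{2}
$$
The number $\mu$ is a smooth version of the smallest margin. The ridge weight $1/\mu$ is chosen to absorb the curvature of the surfaces. Explicitly,
$$
u_i=\frac{\nabla m_i}{m_i},\qquad
G=\sum_i u_iu_i^\top+\frac{\mathrm{Id}}{\mu},\qquad
V=-G^{-1}\sum_i\frac{\partial_\theta m_i}{m_i}\,u_i. \tag{3}
$$
The *Barrier Policy Gradient* (BPG) is
$$
\hat g=\underbrace{\partial_\theta R+V\cdot\nabla R}_{\text{pathwise}}
+R\,\underbrace{\big(\operatorname{div}V+V\cdot\nabla\log p\big)}_{\text{score}} . \tag{4}
$$
It requires derivatives of order at most two, only at the visited states, and the dynamics only for the actions taken.

### 5.2 Theoretical Guarantees

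**Theorem 2 (Deterministic policy gradient for discrete actions).** *Suppose that $p$ is smooth and compactly supported, and that the margins and returns are smooth. At almost every regular $\theta$, the objective $J$ is differentiable and*
$$
\mathbf E\,\hat g=\nabla_\theta J(\theta),\qquad \mathbf E|\hat g|^2<\infty .
$$
*In particular, this holds at almost every $\theta$ whenever $p$ is as above, the dynamics, reward and logits are smooth, and the policy has output biases.*

*Proof.* See Appendix.

The proof treats each branch separately. Taking $R=1$ on one branch $w$ of positive probability shows that the score term has conditional mean $\partial_\theta\log\mathbf P_\theta(w)$ given $w$. It therefore estimates the score of the whole action sequence, which is random through the initial state. It also follows that a constant baseline can be subtracted from $R$.

The next result needs fewer derivatives and is uniform over problems. Freeze all coordinates of $\theta$ but one, and let that one range over a compact interval $I$ of positive length. For $L\ge1$, call the problem *$L$-regular on $I$* if the following hold within distance $1/L$ of $\mathcal X\times I$:

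- $p$, the margins and the returns are $C^3$, with derivatives of orders $0$ to $3$ bounded by $L$;
- every margin satisfies $|m|+|\nabla m|\ge1/L$.

**Theorem 3 (Uniform rate).** *Suppose the problem is $L$-regular on $I$. Then $J$ is Lipschitz on $I$, and $\mathbf E\,\hat g=J'(\theta)$ for almost every $\theta\in I$. Draw $\theta$ uniformly from $I$, and let $\bar g_n$ be the mean of $\hat g$ over $n$ independent rollouts at this $\theta$. For all $\lambda,\varepsilon>0$,*
$$
\mathbf P(|\hat g|>\lambda)\le \frac{C}{\lambda^2},\qquad
\mathbf P\big(|\bar g_n-J'(\theta)|>\varepsilon\big)\le\frac{C\log(2+n\varepsilon)}{n\varepsilon^2}.
$$
*The constant $C$ depends only on $L,d,\mathcal X,I,M$ and the number of branches.*

*Proof.* See Appendix.

### 5.3 Necessity of second derivatives

The relaxed policy gradient uses only Jacobians of the dynamics. We now show that Jacobians cannot give the guarantees above, even with two steps and two actions.

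Fix a smooth density $\varrho$ on $\mathbf R$ that is supported in $[-3,3]$ and equal to a positive constant on $[-2,2]$. Let $p$ be the product of $d$ copies of $\varrho$, and write $x=(s,y)\in\mathbf R\times\mathbf R^{d-1}$. A *threshold problem* is specified by a smooth function $F$ with $\partial_sF>0$:

1. The first step has constant logits $(1,0)$. It sends $(s,y)$ to $(F(s,y),y)$ under either action.
2. At the second step the policy plays $a=1$ if the first coordinate exceeds $\theta$, and $a=0$ otherwise. The state moves to $(a,0)$, and the reward is its first coordinate.

Thus $J(\theta)=\mathbf P(F(x)>\theta)$, and the margins are $\pm1$ and $\pm(F-\theta)$.

A *first-order method* is told $\theta$ and knows everything except $F$. It runs episodes from independent initial states drawn from $p$, and chooses actions by any adaptive or randomized rule. It observes the states and the Jacobians of the dynamics along these episodes.

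**Theorem 4 (Jacobians do not suffice).**

*(a) Let $d=1$. No single-episode first-order estimator $\tilde g$ has both of the following properties:*

- *for every threshold problem, $\mathbf E\,\tilde g=J'(\theta)$ at almost every $\theta\in[0,1]$;*
- *$\int_0^1\mathbf E|\tilde g|\,d\theta$ is bounded on each compact family of strictly increasing affine maps $F$.*

*(b) Let $d\ge25$. There are $L,c>0$, depending only on $d$, with the following property. For all large $n$ and every first-order method $\tilde g_n$ using $n$ episodes, some threshold problem that is $L$-regular on $[0,1]$ satisfies*
$$
\mathbf P\big(|\tilde g_n-J'(\theta)|\ge c\,n^{-2/5-5/d}\big)\ge\tfrac18,
$$
*where $\theta$ is uniform on $[0,1]$.*

*Proof.* See Appendix.

By Theorem 3, BPG has both properties in (a), and it has error $O(\sqrt{\log n/n})$ on the class in (b).

The dependence of the variance on $\theta$ is also unavoidable.

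**Proposition 5 (The tail exponent is optimal).** *There are two smooth problems, both $L$-regular on $I=[-\frac12,0]$ for some $L$, that differ only in the reward and have the following property. Consider any estimator that learns about the reward only through its value and derivatives along one on-policy rollout. If it is unbiased almost everywhere on $I$ for both problems, then its second moment has infinite integral over $I$ for at least one of them.*

*Proof.* See Appendix.

Hence the variance in Theorem 2 cannot be made locally bounded in $\theta$, and $\lambda^{-2}$ in Theorem 3 cannot be replaced by $\lambda^{-q}$ with $q>2$.

### 5.4 Extension to discrete rewards and ReLU networks

An indicator reward $\mathbf 1\{h(x_T)>c\}$ with smooth $h$ needs no surrogate. We add the outcome of the test to the branch and add $\pm(h(x_T)-c)$ to the margins. By Sard's theorem, these margins have nonzero gradient at their zeros for almost every level $c$. For such $c$, Theorem 2 applies.

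For a feedforward ReLU policy, we add the activation pattern to the branch and the signed pre-activations to the margins. If every unit has a trainable bias, the proof of Proposition 1 applies to each new margin. Finally, reparameterized noise in the dynamics can be appended to $x$, provided that it has a known smooth, compactly supported density.

## 6 Practical Algorithm

The divergence in (4) has a closed form, derived in the Appendix. With $e_i=e_i(V)$ and $q_i=D^2m_i\,V+\nabla\partial_\theta m_i$,
$$
\operatorname{div}V=\sum_i\left[
2e_i\,u_i^\top G^{-1}u_i
-\frac{q_i^\top G^{-1}u_i+e_i\operatorname{tr}(G^{-1}D^2m_i)}{m_i}
+\frac{\mu}{m_i^2}\,V^\top G^{-1}u_i\right]. \tag{5}
$$

> **Algorithm 1: Barrier Policy Gradient**
>
> 1. Draw $x\sim p$ and run the deterministic policy once.
> 2. Hold the observed actions fixed. By the chain rule, compute $R$ with its first derivatives, and each $m_i$ with $\nabla m_i$, $D^2m_i$, $\partial_\theta m_i$ and $\nabla\partial_\theta m_i$.
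> 3. Form the $d\times d$ matrix $G$ and invert it.
> 4. For each coordinate of $\theta$, evaluate (3), (5) and (4).

The same matrix serves all coordinates. Given the derivative evaluations, the cost is polynomial in $T$, $K$, $d$ and the number of parameters. The algorithm never enumerates branches or locates a switching surface.

## 7 Limitations

**Information required.** BPG needs the score of the initial density and exact second derivatives along the rollout. We do not analyze learned derivatives, unbounded initial distributions or infinite horizons.

**Size of the variance.** Theorem 2 proves finiteness and gives no numerical bound. The constant in Theorem 3 can grow exponentially with the horizon. We prove no convergence result for gradient ascent, and we report no experiments.

**Scope of the lower bounds.** Theorem 4 concerns episodes whose initial states are drawn from $p$. It does not apply to a method that can reset a simulator to states of its choice.

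## 8 Discussion

For the smooth systems considered here, the randomness of the initial state is enough to estimate the exact gradient of a deterministic policy with discrete actions. Pathwise and score function terms can be combined on the original problem, without relaxation or exploration noise. The cost is one more derivative than earlier hybrid methods use, and Theorem 4 shows that this derivative is needed.

The main remaining question is quantitative: which classes of systems give a variance that is polynomial in the horizon at most parameters?

## Appendix

In Sections A.1–A.3, $\theta$ is scalar and the problem is $L$-regular on $I$. We fix a branch and consider only points with $x\in\Omega(\theta)\cap\mathcal X$. Unless stated otherwise, the positive constants $c$ and $C$ have the dependence given in Theorem 3, and they may change from line to line.

Write $m_*=\min_i m_i$, so that $m_*/\sqrt M\le\mu\le m_*\le L$. Since $p\ge0$ has a bounded Hessian on $\mathbf R^d$, Taylor's formula gives
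$$
|\nabla p|^2\le Cp. \tag{6}
$$

### A.1 Two estimates

Put $\kappa=\max_i|G^{-1}u_i|/\mu$.

If $m_*<1/(2L)$, let $i_*$ be the first index attaining the minimum. Then $|\nabla m_{i_*}|\ge1/(2L)$. Let $\Pi$ be the orthogonal projection onto $(\nabla m_{i_*})^\perp$, and set
$$
\Lambda=\max_j\frac{|\Pi\nabla m_j|}{m_j}.
$$
Define $\hat\Lambda$ in the same way, with all gradients taken in the joint variable $(x,\theta)$. If $m_*\ge1/(2L)$, set $\Lambda=\hat\Lambda=0$. In all cases $\hat\Lambda\le C/m_*$.

**Lemma 6 (Comparison with any velocity).** *At each point, and for every $v\in\mathbf R^d$,*
$$
|V|\le2|v|+C\sqrt\mu\,|e(v)|,\qquad
|e(V)|+|\operatorname{div}V|\le C\big(\kappa(1+|v|)+|e(v)|\big).
$$
*Moreover, $\kappa\le C\min\{m_*^{-1/2},\,1+\Lambda\}$.*

*Proof.* We first derive (5). Write $e_i=e_i(V)$. The normal equation of (2) is $\sum_ie_iu_i+V/\mu=0$. In a direction $\xi$ we have
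$$
\partial_\xi u_i=\frac{D^2m_i\,\xi}{m_i}-u_i(u_i\cdot\xi),\qquad
\partial_\xi e_i=u_i\cdot\partial_\xi V+\frac{q_i\cdot\xi}{m_i}-e_i(u_i\cdot\xi),
$$
and $\partial_\xi(1/\mu)=-\mu\sum_i(u_i\cdot\xi)/m_i^2$. Differentiating the normal equation therefore gives
$$
G\,DV=\sum_i\Big[2e_iu_iu_i^\top-\frac{u_iq_i^\top+e_iD^2m_i}{m_i}+\frac{\mu}{m_i^2}Vu_i^\top\Big].
$$
Multiplying by $G^{-1}$ and taking the trace proves (5).

Since $G\succeq \mathrm{Id}/\mu$ and $G\succeq u_iu_i^\top$,
$$
\|G^{-1}\|\le\mu,\qquad |u_i^\top G^{-1}u_j|\le1,\qquad |G^{-1}u_i|\le\sqrt\mu .
$$
In particular $\kappa\le\mu^{-1/2}$. Inserting these bounds and $\mu\le m_i$ into (5) gives
$$
|\operatorname{div}V|\le C\big(|e(V)|+\kappa(1+|V|)\big). \tag{7}
$$
For any $v$, formula (3) gives
$$
v-V=G^{-1}\Big(\sum_je_j(v)u_j+\frac v\mu\Big).
$$
This proves the bound on $|V|$. Taking the inner product with $u_i$ gives $|e(V)|\le C(|e(v)|+\kappa|v|)$. Substituting both bounds into (7), and using $\kappa\sqrt\mu\le1$, proves the bound on the divergence.

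It remains to show that $\kappa\le C(1+\Lambda)$. If $m_*\ge1/(2L)$, this follows from $\kappa\le\mu^{-1/2}$. Otherwise let $\nu$ be the unit vector along $\nabla m_{i_*}$. Write $u_j=(u_j\cdot\nu)\nu+n_j$, so that $|n_j|\le\Lambda$. Put $\sigma^2=\sum_j(u_j\cdot\nu)^2$, and note that $\sigma\ge1/(2Lm_*)$. Then
$$
G\nu=(\sigma^2+1/\mu)\nu+\sum_j(u_j\cdot\nu)n_j .
$$
Applying $G^{-1}$ gives $\sigma^2|G^{-1}\nu|\le1+C\mu\sigma\Lambda$. Hence
$$
|G^{-1}u_j|\le\sigma|G^{-1}\nu|+\mu\Lambda\le\frac1\sigma+C\mu\Lambda\le C\mu(1+\Lambda).\qquad∎
$$

The comparison velocity $v$ is never differentiated in this lemma, so it may be chosen separately at each point.

**Lemma 7 (Volume near intersections).** *For every $\theta\in I$ and all $H,\lambda>0$,*
$$
\operatorname{vol}_x\{m_*\le H\}\le CH,\qquad
\operatorname{vol}_x\{m_*\le H,\ \Lambda\ge\lambda\}\le CH^{1/2}\lambda^{-3/2}.
$$
*The second bound also holds for $\hat\Lambda$, with volume taken in $(x,\theta)$. Consequently,*
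$$
\operatorname{vol}_x\{\kappa>\lambda\}\le C\lambda^{-5/2},\qquad
\operatorname{vol}_{x,\theta}\{\hat\Lambda>\lambda\}\le C\lambda^{-2}. \tag{8}
$$

*Proof.* We begin in one dimension. Let $\varphi$ have bounded $C^3$ norm on an interval of bounded length. We claim that, for $h,\lambda>0$,
$$
\operatorname{length}\{h\le\varphi\le|\varphi'|/\lambda\}\le C\lambda^{-1}(\lambda h)^{-1/2}. \tag{9}
$$
On this set $\lambda h\le|\varphi'|\le C$. Consider the part where $\alpha\le|\varphi'|<2\alpha$, for $\alpha=2^k\lambda h\le C$ with $k\ge0$. On that part, $|\varphi|\le2\alpha/\lambda$.

Cut the interval into at most $C\alpha^{-1/2}$ pieces, on each of which $\varphi'$ is within $\alpha/4$ of an affine function. In one piece, the points where this affine function has modulus at least $3\alpha/4$ form at most two intervals. These intervals contain all points with $|\varphi'|\ge\alpha$. On each of them, $\varphi$ is monotone with $|\varphi'|\ge\alpha/2$, so each contributes length at most $8/\lambda$. Summing $C\alpha^{-1/2}/\lambda$ over $k$ proves (9).

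Now fix $i$. Where $|m_i|<1/(2L)$, the gradient of $m_i$ is bounded below. By the inverse function theorem, boundedly many charts $(m_i,y)$ cover this part of $\mathcal X$. Each chart maps onto a cube, and both the chart and its inverse have bounded $C^3$ norm. The first volume bound follows. It also follows that the zero set of $m_i$ in $\mathcal X$ is null, so (1) holds.

In such a chart, $|\Pi\nabla m_j|\le C|\nabla_ym_j|$ whenever $i_*=i$. Suppose that $i_*=i$, that $h<m_i\le2h$, and that $\Lambda\ge\lambda$. Then for some $j$ and some coordinate $y_k$,
$$
h\le m_j\le C|\partial_{y_k}m_j|/\lambda .
$$
Apply (9) along $y_k$ and integrate over the other coordinates. Since the coordinate $m_i$ ranges over a length $h$, the volume is at most $Ch^{1/2}\lambda^{-3/2}$. Summing over the charts, over $i,j,k$, and over $h=H/2,H/4,\dots$ proves the second bound. If $d=1$, then $\Lambda=0$ and there is nothing to prove. The same argument in the variable $(x,\theta)$ applies to $\hat\Lambda$.

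For (8), we may assume that $\lambda$ is large. By Lemma 6, $\kappa>\lambda$ forces $m_*\le C\lambda^{-2}$ and $\Lambda\ge c\lambda$. Likewise, $\hat\Lambda>\lambda$ forces $m_*\le C/\lambda$. Insert these values of $H$. ∎

### A.2 Proof of Theorem 3

**Tail bound.** If $m_*\ge1/(2L)$, take $v=0$ in Lemma 6. Otherwise take the normal velocity of the level set of the smallest margin,
$$
v=-\,\partial_\theta m_{i_*}\,\frac{\nabla m_{i_*}}{|\nabla m_{i_*}|^2}.
$$
Then $(v,1)$ is bounded and orthogonal to the joint gradient of $m_{i_*}$, so $|e(v)|\le C\hat\Lambda$. In both cases, Lemma 6 and $\mu\hat\Lambda\le C$ give
$$
|V|^2\le C(1+\hat\Lambda),\qquad
|e(V)|+|\operatorname{div}V|\le C(1+\kappa+\hat\Lambda). \tag{10}
$$
By (8), the right-hand sides are integrable in $(x,\theta)$. From (4),
$$
|\hat g|\le C(1+\kappa+\hat\Lambda)+C|V|\,|\nabla\log p| .
$$
The first term has an inverse-square tail by (8), since $p$ is bounded. The second has a bounded second moment by (6) and (10). Summing over branches gives $\mathbf P(|\hat g|>\lambda)\le C\lambda^{-2}$.

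**Unbiasedness.** Let $\rho:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. Put
$$
\chi_\eta=\prod_i\rho(m_i/\eta),\qquad J_\eta(\theta)=\int\chi_\eta\,R\,p\,dx .
$$
As $\eta\to0$, the function $J_\eta$ converges pointwise to this branch's term $J_w$ in (1). The derivative $\partial_\theta\chi_\eta$ is bounded by $C/\eta$ and vanishes outside $\{0<m_*\le2\eta\}$. Lemma 7 therefore gives $|J_\eta'|\le C$ on $I$. In particular, $J_w$ is Lipschitz.

The field $\chi_\eta RpV$ is $C^1$ and compactly supported in the cell, so its divergence integrates to zero. Adding this integral to $J_\eta'$ gives
$$
J_\eta'=\int\chi_\eta\big[p\,\partial_\theta R+\operatorname{div}(RpV)\big]dx
+\int Rp\,\big(\partial_\theta\chi_\eta+V\cdot\nabla\chi_\eta\big)dx. \tag{11}
$$
The square bracket equals $p\hat g$ where $p>0$. By (6), it vanishes where $p=0$. Also,
$$
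\partial_\theta\chi_\eta+V\cdot\nabla\chi_\eta
=\sum_i e_i(V)\,\frac{m_i}\eta\,\rho'\!\Big(\frac{m_i}\eta\Big)\prod_{j\ne i}\rho\Big(\frac{m_j}\eta\Big),
$$
which has modulus at most $C|e(V)|\,\mathbf 1\{0<m_*\le2\eta\}$.

By (10) and Fubini's theorem, $V$, $e(V)$ and $\operatorname{div}V$ are integrable in $x$ for almost every $\theta$. For such $\theta$, dominated convergence in (11) gives $J_\eta'(\theta)\to\int_\Omega p\hat g\,dx$. Since $|J'_\eta|\le C$, a second use of dominated convergence gives
$$
J_w(\theta_2)-J_w(\theta_1)=\int_{\theta_1}^{\theta_2}\int_{\Omega(\theta)}p\,\hat g\,dx\,d\theta .
$$
Summing over branches and differentiating proves that $J'=\mathbf E\,\hat g$ almost everywhere.

**Sample mean.** Put $\tau=n\varepsilon$ and $Y=\hat g\,\mathbf 1\{|\hat g|\le\tau\}$. The tail bound gives
$$
\mathbf E|\hat g-Y|\le C/\tau,\qquad \mathbf EY^2\le C\log(2+\tau).
$$
An error larger than $\varepsilon$ requires one of three events:

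1. Some sample exceeds $\tau$ in modulus. This has probability at most $Cn/\tau^2$.
2. $|\mathbf E[Y\mid\theta]-J'(\theta)|>\varepsilon/2$. By Markov's inequality, this has probability at most $C/(\tau\varepsilon)$.
3. The mean of the truncated samples differs from $\mathbf E[Y\mid\theta]$ by more than $\varepsilon/2$. By Chebyshev's inequality given $\theta$, this has probability at most $C\log(2+\tau)/(n\varepsilon^2)$.

Adding the three bounds completes the proof. ∎

### A.3 Proof of Theorem 2

An inverse-square tail is not enough for finite variance. We need a better comparison velocity, one that follows all the nearby surfaces at once.

We use three standard facts about semialgebraic sets (van den Dries 1998).

- *Tarski–Seidenberg.* A set defined by polynomial inequalities, logical connectives and real quantifiers is semialgebraic.
- *Choice.* The projection of a semialgebraic set admits a semialgebraic section.
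- *Uniform monotonicity.* Given finitely many semialgebraic functions of $(z,\theta)$, with scalar $\theta$ and a common domain, there is an integer $N$ with the following property. For every $z$, the domain in $\theta$ splits into at most $N$ points and open intervals. On each of these intervals, all the functions are $C^1$ and weakly monotone.

**Lemma 8 (A Sard lemma for logarithms of margins).** *Suppose the margins are smooth, and let $\varepsilon>0$. For almost every $\theta\in I$, there is $C_\theta<\infty$ such that every $x\in\Omega(\theta)\cap\mathcal X$ admits a vector $v$ with*
$$
|v|+|e(v)|\le C_\theta\,m_*^{-\varepsilon}.
$$

*Proof.* In this proof, constants may also depend on $\varepsilon$ and on higher derivatives of the margins. Fix an integer $k\ge4(d+1)/\varepsilon$, and let $h$ be a small power of $1/2$.

Cover $\mathcal X\times I$ by at most $Ch^{-\varepsilon/2}$ cubes of side $h^{2/k}$. On one cube $Q$, let $P_i$ be the Taylor polynomial of $m_i$ of degree $k$ at the center. For small $h$, both $m_i-P_i$ and its joint gradient have size at most $Ch^2\le h/2$ on $Q$.

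Let $B\subset Q$ consist of the points at which $P_i\ge h/2$ for all $i$ and
$$
\|v\|_1+\sum_i\frac{|\partial_\theta P_i+v\cdot\nabla P_i|}{P_i}\ \ge\ h^{-\varepsilon}
\qquad\text{for every }v\in\mathbf R^d. \tag{12}
$$
Regard the coefficients of the $P_i$, the cube, and the two numbers $h$ and $h^{-\varepsilon}$ as free parameters $z$. The sets $B$ then belong to a single semialgebraic family.

Choose a semialgebraic section $\theta\mapsto(x(\theta),\theta)\in B$ over the projection of $B$ to the $\theta$-axis. Apart from finitely many points, this projection is a union of at most $N$ intervals, where $N$ depends only on $d,M,k$. On each interval, every coordinate of $x(\theta)$ and every function $P_i(x(\theta),\theta)$ is $C^1$ and monotone.

On such an interval, insert $v=x'(\theta)$ into (12). This gives
$$
h^{-\varepsilon}\le\|x'(\theta)\|_1+\sum_i\Big|\frac{d}{d\theta}\log P_i(x(\theta),\theta)\Big| .
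$$
The coordinates of $x$ are bounded, and $h/2\le P_i\le C$. By monotonicity, the right-hand side has integral at most $C\log(1/h)$. So the projection of $B$ has length at most $Ch^\varepsilon\log(1/h)$.

The union of these projections over all cubes has length at most $Ch^{\varepsilon/2}\log(1/h)$. This is summable over the powers of $1/2$. By the Borel–Cantelli lemma, almost every $\theta$ lies outside the union for all $h\le h_0(\theta)$.

Fix such a $\theta$, and let $x$ satisfy $h\le m_*<2h$ with $h\le h_0(\theta)$. In a cube containing $(x,\theta)$, we have $h/2\le P_i\le2m_i$ at this point. The point is not in $B$, so some $v$ violates (12). For this $v$, we have $|v|<h^{-\varepsilon}$ and
$$
|e_i(v)|\le2\,\frac{|\partial_\theta P_i+v\cdot\nabla P_i|}{P_i}+1+|v|\le Ch^{-\varepsilon}.
$$
At the remaining points, $m_*$ is bounded below in terms of $\theta$, and $v=0$ suffices. ∎

*Proof of Theorem 2.* Fix a coordinate of $\theta$ and freeze the others. The regular parameters on this line are covered by countably many intervals, on each of which the problem is $L$-regular for some $L$. On each interval, Theorem 3 gives unbiasedness almost everywhere.

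Apply Lemma 8 with $\varepsilon=1/20$, and insert the resulting $v$ into Lemma 6. For almost every $\theta$,
$$
|V|+|\operatorname{div}V|\le C_\theta\,(1+\kappa)\,m_*^{-1/20}.
$$
By (8), $\kappa\in L^{9/4}(dx)$. By the first bound of Lemma 7, $m_*^{-1/20}\in L^{18}(dx)$. Since $\frac49+\frac1{18}=\frac12$, Hölder's inequality shows that $V$ and $\operatorname{div}V$ are square integrable. Using (6),
$$
\mathbf E\,\hat g^2\le C\sum_w\int_{\Omega_w\cap\mathcal X}\big(1+|V|^2+|\operatorname{div}V|^2\big)dx<\infty .
$$

By Fubini's theorem, both conclusions hold for all coordinates at almost every regular parameter. The Lipschitz bound of Section A.2 is locally uniform in the frozen coordinates. Hence $J$ is locally Lipschitz on the regular set, and Rademacher's theorem makes it differentiable almost everywhere there. The last assertion of the theorem follows from Proposition 1. ∎

### A.4 Proof of Theorem 4

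Whatever actions are taken, an episode started at $x$ gives a first-order method no information beyond $(x,F(x),\nabla F(x))$.

We specify $F(\cdot,y)$ as the inverse of an increasing diffeomorphism $S(\cdot,y)$ of $\mathbf R$. If $S(\theta,y)\in[-2,2]$ for all $y$, then
$$
J'(\theta)=-\varrho(0)\,\mathbf E_y\,\partial_tS(\theta,y), \tag{13}
$$
where $\partial_t$ is the derivative in the first argument.

**Part (a).** Suppose that an estimator has both properties. After averaging over its internal randomness, it becomes a measurable function $\Psi(\theta,x,u,v)$, evaluated at $u=F(x)$ and $v=F'(x)$.

For affine $F(x)=\alpha+\beta x$, the map $(\alpha,\beta)\mapsto(u,v)$ has Jacobian one. The second property therefore makes $\varrho(x)|\Psi|$ integrable over $\theta\in[0,1]$, $x\in[-3,3]$, and $(u,v)$ in any compact subset of $\mathbf R\times(0,\infty)$.

Now draw $(\alpha,\beta)$ uniformly from $[0,\frac12]\times[\frac12,1]$. For an integer $k\ge1$, take
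$$
S(t)=\alpha+\beta t+\frac{\sin kt}{4k}.
$$
At a fixed $x$, the pair $(\alpha,\beta)$ is recovered from $(u,v)$ by
$$
\beta=\frac1v-\frac{\cos ku}4,\qquad \alpha=x-\beta u-\frac{\sin ku}{4k}.
$$
This map has Jacobian of modulus $v^{-3}$, and $v\in[\frac45,4]$. So, given $x\in[-3,3]$, the pair $(u,v)$ has a density that is bounded uniformly in $k$ and supported in a fixed compact subset of $\mathbf R\times(0,\infty)$.

By the Riemann–Lebesgue lemma, $\varrho(x)\int_0^1\cos(k\theta)\Psi\,d\theta\to0$ for almost every $(x,u,v)$. The uniform density bound and dominated convergence give
$$
\mathbf E_{\alpha,\beta}\int_0^1\cos(k\theta)\,\mathbf E_x\Psi\,d\theta\longrightarrow0 .
$$
However, unbiasedness and (13) give $\mathbf E_x\Psi=-\varrho(0)(\beta+\frac14\cos k\theta)$ for almost every $\theta$. The same expression therefore tends to $-\varrho(0)/8$, a contradiction.

**Part (b).** Constants now depend only on $d$. For small $c_1,c_2>0$, set
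$$
\ell=c_1n^{-2/(d-1)},\qquad \frac1h=\Big\lceil c_2^{-1}(n/\ell^6)^{1/5}\Big\rceil .
$$
Then $h\le\ell$. Since $d\ge25$,
$$
h^2\ge c\,n^{-\frac25-\frac{24}{5(d-1)}}\ge c\,n^{-\frac25-\frac5d}\ge c\,n^{-3/5}.
$$

*A random problem.* Tile $\mathbf R^{d-1}$ by cubes $Q$ of side $\ell$. Let $\chi_Q$ be rescaled copies of one smooth bump with values in $[0,1]$, each supported inside $Q$ and equal to $1$ on the concentric cube of half the side. Let $\zeta$ be smooth and supported in $(0,1)$, with $\zeta'=1$ on $[\frac14,\frac34]$.

Draw independent uniform signs $\omega_j$ for $0\le j<1/h$. Independently draw variables $A_Q,B_Q$ from an even density whose square root is smooth and supported in $[-1,1]$. Put
$$
\psi(t)=h^3\sum_j\omega_j\,\zeta(t/h-j),\qquad
\varphi_Q(t)=\ell^3(A_Q+B_Qt)+\psi(t),
$$
$$
S(t,y)=t+\eta\sum_Q\chi_Q(y)\,\varphi_Q(t).
$$
For $i\le3$, the $i$th derivatives of $\chi_Q$ are $O(\ell^{-i})$, and on bounded sets $|\varphi_Q^{(i)}|\le C\ell^{3-i}$. Choose the constant $\eta>0$ small enough that $\partial_tS\in[\frac12,\frac32]$ everywhere and $S(\theta,y)\in[-2,2]$ for $\theta\in[0,1]$. Then $S$, and hence $F$, has uniformly bounded $C^3$ norm on bounded sets. Every realization is thus a smooth threshold problem that is $L$-regular on $[0,1]$, with $L$ depending only on $d$.

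*The gradient determines a sign.* Let $w_Q=\mathbf E_y\chi_Q(y)$ and $\bar w=\sum_Qw_Q$. Then $\bar w\ge c$ and $w_Q\le C\ell^{d-1}$. By (13),
$$
-\frac{J'(\theta)}{\varrho(0)}=1+\eta\bar w\,\psi'(\theta)+Z,\qquad
Z=\eta\ell^3\sum_Qw_QB_Q. \tag{14}
$$
Here $\mathbf EZ^2\le C\ell^{d-1}\le Cn^{-2}$, so $Z/h^2\to0$ in probability. With probability $\frac12$, the parameter $\theta$ lies in the middle half of some interval $[jh,(j+1)h]$. In that case $\psi'(\theta)=\omega_jh^2$.

*The data do not determine it.* Fix $j$ and all the signs other than $\omega_j$. For an episode started at $x=(s,y)$ with $y\in Q$, reveal
$$
y,\qquad t=F(x),\qquad u=\varphi_Q(t),\qquad v=\varphi_Q'(t).
$$
These determine $S$ and its gradient at $(t,y)$, and therefore determine $(x,F(x),\nabla F(x))$.

Let $\nu_t$ be the density of $\ell^3(A_Q+B_Qt,\,B_Q)$. Given $y$ and the signs, the triple $(t,u,v)$ has density
$$
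\varrho\big(t+\eta\chi_Q(y)u\big)\,\big(1+\eta\chi_Q(y)v\big)\;
\nu_t\big(u-\psi(t),\,v-\psi'(t)\big).
$$
The first two factors are bounded on the support and do not involve the signs. Flipping $\omega_j$ changes the last factor only for $t\in[jh,(j+1)h]$, where it translates its argument by $O(h^2)$. For $t\in[0,1]$, the gradient of $\sqrt{\nu_t}$ has $L^2$ norm at most $C\ell^{-3}$. The squared Hellinger distance between the two laws is therefore at most $Ch\,(h^2/\ell^3)^2$.

The law of the $n$ points $y$ does not involve the signs. Two of them share a cube with probability at most $Cn^2\ell^{d-1}$, which is at most $\frac18$ for small $c_1$. Given points in distinct cubes, the $n$ triples are independent. Their joint laws under $\omega_j=\pm1$ then have total variation distance at most $(Cnh^5/\ell^6)^{1/2}$, which is at most $\frac18$ for small $c_2$. The two laws of the data are thus within $\frac14$ in total variation, and every guess of $\omega_j$ is wrong with probability at least $\frac38$.

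*Conclusion.* Guess $\omega_j$ by the sign of $-\tilde g_n/\varrho(0)-1$. With probability at least $\frac3{16}$, the parameter lies in a middle half and this guess is wrong. If also $|Z|\le\eta\bar wh^2/2$, then (14) gives
$$
|\tilde g_n-J'(\theta)|\ge\varrho(0)\,\eta\bar wh^2/2 .
$$
For large $n$, this error occurs with probability at least $\frac18$ on average over the random problem. It therefore does so for at least one realization. ∎

### A.5 Proof of Proposition 5

Let $d=2$ and $p(s,y)=\varrho(s)\varrho(y)$. Take $T=2$, the stationary policy $a=\mathbf 1\{s>\theta\}$, and the dynamics
$$
f((s,y),a)=(-s,\ y+10a).
$$
The margins are $\pm(s-\theta)$ and $\pm(s+\theta)$. The first problem has reward zero. The second has a smooth terminal reward equal to $0$ for $y\le14$ and to $1$ for $y\ge16$. Both problems are $L$-regular on $I$ for some $L$.

For $\theta\in[-\frac12,0)$, the policy plays action $1$ twice exactly on the event $E=\{|s|<|\theta|\}$. The second problem therefore has $J(\theta)=\mathbf P(E)=2\varrho(0)|\theta|$, and its gradient differs from that of the first by $2\varrho(0)$.

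Outside $E$, the two problems produce the same rollout, and both rewards vanish near its final state. Run the estimator on both with the same initial state and internal randomness, obtaining $\tilde g_1$ and $\tilde g_2$. These agree outside $E$. Unbiasedness and the Cauchy–Schwarz inequality give, for almost every $\theta$,
$$
2\varrho(0)=\big|\mathbf E[(\tilde g_2-\tilde g_1)\mathbf 1_E]\big|
\le\big(\|\tilde g_1\|_2+\|\tilde g_2\|_2\big)\sqrt{2\varrho(0)|\theta|}.
$$
Hence $\mathbf E\tilde g_1^2+\mathbf E\tilde g_2^2\ge\varrho(0)/|\theta|$, which has infinite integral over $I$. ∎
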